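# Almost Global Desynchronization of Pulse Coupled Oscillators with Optimal Spacing on Every Undirected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies identical pulse coupled oscillators that exchange instantaneous pulses over an arbitrary undirected graph. The goal is to keep the phases of neighbors at least a fraction $\delta$ of the cycle apart. Such configurations exist exactly when $\delta\le 1/\chi_c$, where $\chi_c$ is the circular chromatic number of the graph. We prove that this is the only obstruction. Given $\delta$ and $N$, a single continuous, piecewise linear phase response function makes the set of these configurations almost globally asymptotically stable on every graph with at most $N$ vertices on which the set is nonempty. The oscillators use neither randomness nor memory, but the function is very steep. For rational $\delta<1/2$, no piecewise linear function with the same dead zone achieves this for all $N$. Finally, if the maximum degree $\Delta$ satisfies $\delta<1/(8\Delta+1)$, a two-piece function that depends only on $\delta$ brings $n$ oscillators with uniformly random initial phases to the set in $O(\log n)$ cycles with high probability.

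## I. Introduction

A pulse coupled oscillator (PCO) is a clock that emits a pulse at the end of each cycle. Whenever it hears a pulse, it shifts its phase according to a phase response function [1]. Networks of PCOs can share a medium without a coordinator: if the firings are kept apart, each node can use the time next to its own firing as a slot. With all-to-all coupling this desynchronization problem is well understood [2]–[6]. In particular, Ferrante and Wang [6] give conditions under which the splay state, where the $n$ phases are evenly spaced, is almost globally asymptotically stable. Their response functions vanish outside the last fraction $1/n$ of the cycle. Pulses therefore have no effect in the splay state, and losing one does no harm there.

As noted in [6], the mechanism breaks down on other topologies, and the extension is left open. The multi-hop problem goes back to [7]. In a multi-hop network only neighbors have to be kept apart, and the figure of merit is the spacing $\delta$ between them. The best spacing available to a central planner is $1/\chi_c$, where $\chi_c$ is the circular chromatic number [8]. The question is how much of it oscillators can achieve by themselves.

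Earlier results use richer nodes or give weaker guarantees. The algorithms in [9], [10] use random choices and memory, and guarantee slots of order $1/\Delta$, where $\Delta$ is the maximum degree. This can be smaller than $1/\chi_c$ by an arbitrarily large factor. The deterministic protocol in [11] uses two timers per node, starts from a collision-free schedule, and preserves its firing order. Randomized protocols find a coloring whenever one exists [12], and reach collision-free schedules in unslotted time with the help of acknowledgments [13]. Phase-repulsive oscillators have been used to color graphs, with success that depends on the initial phases [14]. To our knowledge, almost global convergence to the optimal spacing on general graphs has not been established for a deterministic oscillator network.

### Contribution

Firstly, we show that identical, deterministic, memoryless PCOs achieve every spacing that a central planner can, including the optimal one (Theorem 1). The response function depends only on $\delta$ and on a bound for the network size. For the complete graph and $\delta=1/n$, the stabilized set is the splay state of [6]. Secondly, for rational $\delta<1/2$, we show that piecewise linear functions with the same dead zone cannot do without the size bound (Proposition 2). Thirdly, for $\delta<1/(8\Delta+1)$, we show that the response in the numerical example of [6], with window $\delta$ and gain $1/\delta$, converges from random initial phases in logarithmic time (Theorem 2).

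The hybrid model and the dead zone are taken from [6]. Proving convergence by exhibiting a favorable sequence of events is standard for randomized protocols [12], [13]. Here the difficulty is that there are no random choices, and conditioning on the past can concentrate the state on a very thin set. We show that this happens rarely by comparing volume expansion with cutting, in the spirit of the theory of piecewise expanding maps [15]. Deterministic chaos appears as a search mechanism in [16]. The counting argument for Theorem 2 is adapted from [17], [18].

Sections I.A and I.B collect preliminary material. Section II gives the model and the problem, Section III contains the main results, and Section IV presents examples.

**Notation:** The length of a cycle is normalized to one, and $\mathbb T=\mathbb R/\mathbb Z$ has geodesic distance $\mathrm d$. Functions on $\mathbb T^n$ are applied to real vectors by reducing modulo one. The Lebesgue measure of a set $S$ is $|S|$. Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple and undirected, with $\mathcal V=\{1,\dots,n\}$ and $\mathcal E\neq\emptyset$. The triangular wave $\Lambda(y)\in[0,1]$ is the distance from $y$ to $2\mathbb Z$. Piecewise linear functions on $[0,1]$ have finitely many pieces.

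### A. Preliminaries

**Definition 1** (see [8]). The circular chromatic number of $\mathcal G$ is given by
$$\frac1{\chi_c(\mathcal G)}=\max_{c\in\mathbb T^n}\ \min_{\{i,j\}\in\mathcal E}\mathrm d(c_i,c_j).$$

It satisfies $\chi_c\ge 2$, and $\lceil\chi_c\rceil$ is the usual chromatic number [8].

**Lemma 1.** *Let $\tau$ be uniformly distributed on a convex body in $\mathbb R^n$, let $s=\tau_j-\tau_i$ with $i\ne j$, and let $w$ be the length of the range of $s$. If $\lambda w\ge4n$, then for every $b\in\mathbb R$ and every interval $I\subset[0,1]$,*
$$\Pr\big(\Lambda(b-\lambda s)\in I\big)\ge |I|/2 .$$

*Proof.* Let $p$ be the density of $s$. By Brunn's theorem [19], $p^{1/(n-1)}$ is concave on the range of $s$. Hence the sets $\{p>y\}$ are intervals. Comparing $p^{1/(n-1)}$ with a tent function gives $1=\int p\ge w\sup p/n$.

The set $E=\{s\in\mathbb R:\Lambda(b-\lambda s)\in I\}$ has period $2/\lambda$ and fills a fraction $|I|$ of each period. Thus $|E\cap J|\ge|I|(|J|-2/\lambda)$ for every interval $J$, and
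$$\int_Ep=\int_0^{\sup p}|E\cap\{p>y\}|\,dy\ge|I|\Big(1-\frac{2n}{\lambda w}\Big)\ge\frac{|I|}2.\qquad\blacksquare$$

### B. Hybrid systems

We use the framework of [20]. A hybrid system $\mathcal H=(C,f,D,G)$ flows according to $\dot x=f(x)$ on $C$ and jumps according to $x^+\in G(x)$ on $D$. It satisfies the *hybrid basic conditions* if $C$ and $D$ are closed, $f$ is continuous, and $G$ has closed graph and is nonempty and locally bounded on $D$.

**Definition 2** (see [6], [20]). A nonempty compact set $\mathcal A$ is *almost globally asymptotically stable* if it is Lyapunov stable and locally attractive, and all maximal solutions from almost every point of $C\cup D$ are complete and converge to $\mathcal A$.

## II. Problem Statement

### A. System description

Each vertex $i$ of $\mathcal G$ carries a phase $x_i\in[0,1]$ that grows at unit speed. When $x_i=1$, oscillator $i$ fires and restarts from $0$, and each neighbor $j$ jumps to $x_j+Q(x_j)$. All oscillators use the same function $Q$.

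It is convenient to work with the time $s=1-x_j$ left until firing. A pulse replaces $s$ by
$$h(s)=s-Q(1-s).$$
We call both $Q$ and $h$ the response function. Throughout, $\delta\in(0,1/2]$ is the desired spacing.

**Assumption 1.** The function $h:[0,1]\to[0,1]$ is continuous, and $h(s)=s$ for all $s\ge\delta$.

For $\delta=1/n$ this is the dead zone of [6]. Unlike [6], we do not require $h$ to be injective or to satisfy $s<h(s)<\delta$ on $[0,\delta)$.

### B. Hybrid modeling and dynamical properties

The network is the hybrid system $\mathcal H$ with
$$C=[0,1]^n,\quad f=(1,\dots,1),\quad D=\{x\in C:\max_i x_i=1\},\quad G(x)=\{g^i(x):x_i=1\}.$$
Here $g^i_i(x)=0$, $g^i_j(x)=x_j+Q(x_j)$ for neighbors $j$ of $i$, and the other entries are unchanged. If several oscillators are ready to fire, any one of them may fire first.

At time $t$, define the *deadline* $\tau_k=t+1-x_k$ and the *position* $\theta_k=\tau_k\bmod 1$ of oscillator $k$. Both are constant during flows, and $\mathrm d(\theta_i,\theta_j)=\mathrm d(x_i,x_j)$. The next oscillator to fire is one with the smallest deadline. We split a firing of $i$ into at most $n$ *steps*, all of which take place at time $\tau_i$:

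- For each neighbor $j$, in increasing order, the *update* $(i,j)$ of oscillator $j$ replaces $s=\tau_j-\tau_i\in[0,1]$ by the *outcome* $s^+=h(s)$. That is, $\tau_j^+=\tau_i+s^+$. The update is *idle* if $s\ge\delta$.
- The *reset* then replaces $\tau_i$ by $\tau_i+1$.

A *run* is an infinite sequence of steps built in this way, except that the outcome of a non-idle update may be any number in $[0,1]$. A run may start in the middle of a firing. At a step that takes place at time $t$, all deadlines lie in $[t,t+1]$.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) $\mathcal H$ satisfies the hybrid basic conditions, and every maximal solution is complete and generates a run.*

*(b) In a run, consecutive firings are at most one time unit apart. A time interval of length $T\ge1$ contains at most $3nT$ updates of any given oscillator and at most $3n^2T$ steps. In particular, no solution is Zeno.*

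*Proof.* (a) The graph of $G$ is a finite union of graphs of continuous maps on compact sets. Moreover $G(D)\subset C$, and from $C\setminus D$ the state flows until it meets $D$.

(b) After a firing of $i$ at time $t$ we have $\tau_i=t+1$, which gives the first claim. All updates of $i$ are then idle up to time $t+1-\delta$, so two firings of $i$ are at least $1/2$ apart. Hence each oscillator fires at most $2T+1\le3T$ times in the interval. ∎

### C. Desynchronization with prescribed spacing

The set to be stabilized is
$$\mathcal A=\{x\in C:\ \mathrm d(x_i,x_j)\ge\delta\ \text{ for all }\{i,j\}\in\mathcal E\}.$$
On $\mathcal A$ every update is idle. The oscillators then run at their natural frequency, and $\mathcal A$ stays invariant even if pulses are lost. By Definition 1, $\mathcal A\ne\emptyset$ if and only if $\delta\le1/\chi_c(\mathcal G)$.

**Problem 1.** Without knowledge of $\mathcal G$, design $h$ satisfying Assumption 1 so that $\mathcal A$ is almost globally asymptotically stable for $\mathcal H$.

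## III. Main Results

### A. Stabilization of every feasible spacing

For $0<\varepsilon\le\delta/2$ and $\lambda\ge4$, consider
$$
h(s)=\begin{cases}
\Lambda\big(\delta-\tfrac\varepsilon2+\lambda(\delta-\varepsilon-s)\big), & 0\le s<\delta-\varepsilon,\\[2pt]
(s+\delta)/2, & \delta-\varepsilon\le s<\delta,\\[2pt]
s, & \delta\le s\le1 .
\end{cases}\tag{1}
$$
This function is piecewise linear and satisfies Assumption 1. An update is called *hard* if $s<\delta-\varepsilon$ and *soft* if $\delta-\varepsilon\le s<\delta$.

Let $\mathcal F\subset\mathbb T^n$ be the set $\mathcal A$ reduced modulo one. When it is nonempty, define
$$W(\theta)=\min_{c\in\mathcal F}\ \max_k\ \mathrm d(\theta_k,c_k).$$
Since $\mathcal F$ is invariant under common rotations and reflections, $W(\theta)=W(x)$.

**Theorem 1.** *Let $N\ge2$ and $\delta\in(0,1/2]$. For every sufficiently small $\varepsilon>0$ there are $\lambda_0,M,\alpha>0$ such that the response (1) with any $\lambda\ge\lambda_0$ has the following properties on every graph $\mathcal G$ with at most $N$ vertices and $\delta\le1/\chi_c(\mathcal G)$.*

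*(a) The set $\mathcal A$ is almost globally asymptotically stable for $\mathcal H$.*

*(b) In the set $\{W<\varepsilon/2\}$, $W$ is nonincreasing along solutions and tends to zero. The initial conditions from which a solution is outside this set at time $t$ have measure at most $Me^{-\alpha t}$.*

Thus, given a bound on the size, Problem 1 is solvable exactly when $\mathcal A$ is nonempty.

There are finitely many graphs with at most $N$ vertices, and connected components evolve independently. It therefore suffices to fix one connected graph with $n\ge2$ and $\mathcal F\ne\emptyset$, and to prove the claims for all small $\varepsilon$ and all large $\lambda$. The proof has three parts. We establish local stability, show that suitable outcomes of hard updates would lead from any state to $\{W<\varepsilon/2\}$, and then show that (1) produces such outcomes.

#### 1) Local stability

Let
$$U(\theta)=\max_{\{i,j\}\in\mathcal E}\max\{0,\ \delta-\mathrm d(\theta_i,\theta_j)\}.$$
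The functions $U$ and $W$ are continuous and vanish exactly on $\mathcal F$, and $U\le2W$. By compactness, for each $r>0$ there is $\sigma(r)\in(0,\delta/4]$ such that
$$W(\theta)\ge r\ \Longrightarrow\ U(\theta)\ge\sigma(r).\tag{2}$$
Call an update *gentle* if it is idle or if $(s+\delta)/2\le s^+\le\delta$.

**Lemma 2.** *Consider a run that starts with $W\le\delta/4$. As long as its updates are gentle, $W$ does not increase. If all its updates are gentle, then for each $r>0$ it reaches $W<r$ within time $2n/\sigma(r)$.*

*Proof.* Let $\rho$ be the initial value of $W$. Write $\theta_k=c_k+e_k$ with $c\in\mathcal F$ and $|e_k|\le\rho$. For neighbors $i,j$, let $g_{ij}\in[\delta,1-\delta]$ represent $c_j-c_i$. Then $\ell_{ij}=g_{ij}+e_j-e_i\in(0,1)$ represents $\theta_j-\theta_i$, so an update $(i,j)$ has $s=\ell_{ij}$. If this update is gentle and not idle, then
$$e_j+\frac{\delta-s}2\ \le\ e_j^+\ \le\ e_j+\delta-s\ =\ e_i+\delta-g_{ij}\ \le\ e_i .$$
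Hence every $e_k$ is nondecreasing and stays in $[-\rho,\rho]$, so $W\le\rho$. Applying this from each step shows that $W$ does not increase.

Suppose that $W\ge r$ at some step, and put $\sigma=\sigma(r)$. By (2), $\ell_{ij}\le\delta-\sigma$ for some neighbors $i,j$. Updates postpone the deadline of $i$ by at most $2\rho<1$ in total, so an update $(i,j)$ occurs within two time units. Either $e_j$ has grown by $\sigma/2$ before that update, or the update has $s\le\delta-\sigma/2$ and increases $e_j$ by at least $\sigma/4$. Since $\sum_ke_k$ can grow by at most $2n\rho\le n/4$, this can happen at most $n/\sigma$ times. ∎

If $W<\varepsilon/2$, then $U<\varepsilon$, so the next update is idle or soft. Under (1) it is gentle. By induction and Lemma 2, $W$ is then nonincreasing and tends to zero. This proves the first sentence of Theorem 1(b).

Both $W$ and the Euclidean distance to $\mathcal A$ are continuous on the compact set $C$ and vanish exactly on $\mathcal A$. Therefore $\mathcal A$ is stable and locally attractive.

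#### 2) Steering the network

We now imagine a controller that sees the state approximately and chooses the outcomes of hard updates approximately. It is only a device for the proof.

Let $\eta=1/\lceil4/\varepsilon\rceil\le\varepsilon/4$. Tile $\mathbb R^n$ by the half-open cubes of side $\eta$ with vertices in $\eta\mathbb Z^n$. Call $[0,\eta],[\eta,2\eta],\dots,[1-\eta,1]$ the *grid intervals*. The *observation* of a step consists of:

- its label, which says which reset or update it is and, for an update, whether it is idle, soft or hard;
- the cube that contains $\tau$ just before the step.

A *policy* assigns a grid interval to every finite sequence of observations that ends with a hard update. A run *obeys* the policy if its soft updates follow (1) and the outcome of each hard update lies in the assigned interval. None of these notions involves $\lambda$.

**Lemma 3.** *For every sufficiently small $\varepsilon$ there are a policy and an integer $K$ such that every run whose first $K$ steps obey the policy has $W<\varepsilon/2$ after those steps.*

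*Proof.* Steps that obey a policy can be continued so as to obey it forever, so we consider only runs that do. Let $\nu\ge3/\delta$ be an odd integer, and put
$$\sigma_0=\sigma(\delta/8),\qquad L=n(n+\nu),\qquad\beta=9n\varepsilon .$$
Take $\varepsilon$ so small that $3\beta L\le\sigma_0$.

Let $\hat\tau$ denote the center of the observed cube. At a hard update $(i,j)$ the policy can give three kinds of answer.

- *Hold.* With $\hat s=\hat\tau_j-\hat\tau_i$, choose a grid interval inside $[\hat s+\eta,\hat s+3\eta]$. Then $0\le s^+-s\le\varepsilon$.
- *Send to $p\in\mathbb T$.* Choose a grid interval that contains $p-\hat\tau_i$ modulo one. Then $\mathrm d(\theta_j^+,p)\le3\eta/2$.
- *Yield.* Choose a grid interval inside $[\delta-2\eta,\delta]$. Then the update is gentle.

Proposition 1(b) gives the following drift bound.

**(D)** Over a stretch of duration at most $3$ in which all hard updates are answered by holding, updates only postpone deadlines, by at most $\beta$ in total for each oscillator.

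*Stage 1: waiting for a hard update.* Let $t$ be the time of the first step. If $W(\hat\tau)<\delta/8$ at that step, then $W(\tau)\le\delta/4$ and the policy goes directly to Stage 3. Otherwise, by (2), some edge $\{u,v\}$ has $\mathrm d(\theta_u,\theta_v)\le\delta-\sigma_0+\eta$. We claim that a hard update occurs by time $t+3$.

Suppose not. By (D), up to time $t+3$ we have
$$\mathrm d(\theta_u,\theta_v)\le d_0:=\delta-\sigma_0+\eta+\beta,\qquad\text{where}\quad d_0+\beta<\delta-\varepsilon .$$
One of the two oscillators, say $u$, begins a firing by time $t+1+\beta$. The update $(u,v)$ is not hard, so it has $s\ge1-d_0$. After the reset of $u$, therefore, $|\tau_u-\tau_v|\le d_0$. The next firing of $u$ or $v$ occurs by time $t+2+2\beta\le t+3$, and at that moment $|\tau_u-\tau_v|\le d_0+\beta$. It produces a hard update of the other oscillator, a contradiction.

*Stage 2: passing a token.* The oscillator that undergoes the first hard update receives a token. Suppose that $u$ has the token and its hard update is about to be answered. A *pass* to a neighbor $v$ with offset $a\in[\delta/3,2\delta/3]$ proceeds as follows. Send $u$ to $\hat\tau_v-a$, which places it within $\varepsilon$ of $\theta_v-a$. Then answer all hard updates by holding, until the first hard update of $v$. Just before that update is answered, the pass ends and $v$ has the token.

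A pass ends within two time units. Indeed, if it has not ended earlier, (D) shows that $u$ fires within time $1+\beta$. The update $(u,v)$ then has $|s-a|\le\varepsilon+\beta$. Since $2\varepsilon+\beta<\delta/3$, this update is hard.

By (D), up to an error of $2\beta$ in each coordinate, a pass acts on the positions as the *ideal move*
$$\theta_u\leftarrow\theta_v-a,\qquad\text{all other positions unchanged.}$$

Fix $c\in\mathcal F$. We claim that from any positions and any token holder, at most $L$ ideal moves put every oscillator $k$, except the final token holder, at $c_k$.

To see this, take a spanning tree, a leaf $v$, and its tree neighbor $u$. Pass the token along the tree to $v$, and let $p$ be the position of $u$ at that point. Now make $\nu$ passes
$$v\to u,\quad u\to v,\quad\dots,\quad v\to u$$
with a common offset $a$. The $l$-th of these puts the moving oscillator at $p-la$. So $v$ ends at $p-\nu a$, and $u$ has the token. As $a$ varies, $\nu a$ covers an interval of length $\nu\delta/3\ge1$, so we can arrange that $p-\nu a=c_v$. Delete $v$ from the tree and repeat. Deleted oscillators are not moved again, which proves the claim.

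The policy computes such a plan from the center of the cube observed at the first hard update, and carries it out. It then sends the final token holder to its entry of $c$. Ideal moves are nonexpansive for the distance $\max_k\mathrm d(\theta_k,\theta'_k)$, so the errors at most add up. Hence Stage 2 ends with
$$W\le\eta+2\beta L+\varepsilon\le3\beta L\le\delta/4 .$$

*Stage 3: yielding.* From now on the policy always yields. By Lemma 2, $W<\varepsilon/2$ holds within a further time $2n/\sigma(\varepsilon/2)$, and forever after.

The three stages take time at most $T=3+2L+2n/\sigma(\varepsilon/2)$. By Proposition 1(b), we may take $K=\lceil3n^2T\rceil$. ∎

#### 3) Replacing the controller by the response function

Let the initial state be uniformly distributed on $C$, and let the network evolve under (1). Break ties between deadlines by index. Let $\tau^k$ be the vector of deadlines just before step $k$, for $k=0,1,\dots$ The *record* $\mathcal R_k$ consists of:

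- the observations of steps $0,\dots,k$;
- for each hard update before step $k$, the linear piece of $h$ that was used and the grid interval that contains the outcome.

For each $k$ there are finitely many records, and we ignore those of probability zero. Given $\mathcal R_k$, the map $\tau^0\mapsto\tau^k$ is affine and invertible. Indeed, a step is affine with absolute Jacobian
$$J=1\ \text{ (reset or idle update)},\qquad J=\tfrac12\ \text{ (soft update)},\qquad J=\lambda\ \text{ (hard update)}.$$
Given the earlier entries of the record, each new entry is specified by linear inequalities. It follows that, conditionally on $\mathcal R_k$, the vector $\tau^k$ is uniformly distributed on a convex polytope $P_k$. This polytope lies in one cube, so $|P_k|\le1$. In particular, ties have probability zero, and the solution from almost every initial state is unique.

Call step $k$ *thin* if it is a hard update $(i,j)$ and the range of $\tau_j-\tau_i$ on $P_k$ has length less than $4n/\lambda$. This is determined by $\mathcal R_k$. Lemma 1 applies to every hard update that is not thin. A thin update expands volume by $\lambda$ while cutting $P_k$ into a bounded number of parts, and this makes thin updates rare.

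**Lemma 4.** *Let $R_k$ be the number of thin steps among steps $0,\dots,k-1$. Then*
$$\mathbb E\big[\lambda^{R_k}\big]\le B_0B^k,\qquad B_0=3n\eta^{-n},\quad B=45n^2\eta^{-2}.$$

*Proof.* Fix $\mathcal R_k$, and let $b$ range over the possible values of $\mathcal R_{k+1}$. If $b$ has conditional probability $p_b$ and Jacobian $J_b$, then $|P_{k+1}|=p_bJ_b|P_k|$ when $b$ occurs. Therefore
$$\mathbb E\Big[\frac1{|P_{k+1}|}\,\Big|\,\mathcal R_k\Big]=\frac1{|P_k|}\sum_b\frac1{J_b}.\tag{3}$$

A step changes one coordinate by at most one, so there are at most $3/\eta$ possible next cubes. There are at most $3n$ possible next labels and $1/\eta$ grid intervals. Each affine piece of the step thus contributes at most $9n\eta^{-2}$ terms to the sum in (3).

A step that is not hard has one piece, with $J\ge1/2$. A hard update involves at most $\lambda/2+2\le\lambda$ pieces, each with $J=\lambda$. A thin one involves at most $4n+1\le5n$ pieces, because the breakpoints are $1/\lambda$ apart. So the sum in (3) is always at most $B$, and it is at most $B/\lambda$ at a thin step.

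Consequently, $\lambda^{R_k}B^{-k}/|P_k|$ is a supermartingale. Its initial expectation is the number of possible records $\mathcal R_0$, which is at most $B_0$. Since $|P_k|\le1$, the claim follows. ∎

*Proof of Theorem 1.* Fix $\varepsilon$, a policy and $K$ as in Lemma 3. Divide the steps into consecutive blocks of length $K$, and evaluate the policy on the observations made since the start of the current block.

Call a step *favorable* if it is not a hard update, or it is thin, or its outcome lies in the interval assigned by the policy. That interval is determined by $\mathcal R_k$, and whether step $k$ is favorable is determined by $\mathcal R_{k+1}$. By Lemma 1,
$$\Pr(\text{step $k$ is favorable}\mid\mathcal R_k)\ge\eta/2 .$$
Call a block favorable if all its steps are. Given the past, this has probability at least $q=(\eta/2)^K$. The number $Y_m$ of favorable blocks among the first $m$ therefore stochastically dominates a binomial variable with parameters $m$ and $q$. By the Chernoff bound,
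$$\Pr(Y_m\le qm/2)\le e^{-qm/8}.$$

A favorable block without a thin step obeys the policy. By Lemma 3, it ends in the forward invariant set $\{W<\varepsilon/2\}$. So if $W(\tau^{mK})\ge\varepsilon/2$, every favorable block among the first $m$ contains a thin step, and $R_{mK}\ge Y_m$. Lemma 4 and Markov's inequality give
$$\Pr\big(W(\tau^{mK})\ge\varepsilon/2\big)\le e^{-qm/8}+B_0B^{mK}\lambda^{-qm/2}.$$

The constants $K,q,B_0,B$ do not depend on $\lambda$. Hence we may set
$$\lambda_0=(eB^K)^{2/q}.$$
For $\lambda\ge\lambda_0$, the probability above is at most $(1+B_0)e^{-qm/8}$. By Proposition 1(b), the first $mK$ steps take place by time $mK$. This proves the measure bound in (b).

Letting $m\to\infty$ shows that almost every solution enters $\{W<\varepsilon/2\}$ and hence converges to $\mathcal A$. Together with local asymptotic stability, this proves (a). ∎

**Remark 1.** The slope $\lambda_0$ given by the proof is enormous, and the model assumes exact phases. Theorem 1 determines what this class of oscillators can achieve, and is not a tuning rule. Fast convergence should not be expected for every feasible spacing, since for $\delta=1/3$ deciding whether $\mathcal A\neq\emptyset$ is the 3-colorability problem.

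### B. Dependence on the network size

The next result shows why Theorem 1 needs a size bound. Part (a) applies to (1). It also applies to the response in the numerical example of [6], which has $\delta=1/3$ and $\mu=3/10$.

**Proposition 2.** *Let $\delta<1/2$, let Assumption 1 hold, and suppose that $h(s)=\delta+\mu(s-\delta)$ on $[\delta-\gamma,\delta]$ for some $\gamma\in(0,\delta)$.*

*(a) If $0\le\mu<1$, then on every sufficiently large ring $\mathcal A\ne\emptyset$, but the solutions from a nonempty open set do not converge to $\mathcal A$.*

*(b) If $\mu\ge1$, then $\mathcal A$ is not locally asymptotically stable on a single edge.*

*(c) If $\mu<0$ and $\delta$ is rational, then on some ring $\mathcal A$ is nonempty and unstable.*

*Consequently, for rational $\delta<1/2$, no piecewise linear response solves Problem 1 on all graphs with $\delta\le1/\chi_c$.*

*Proof.* (a) A ring with $n$ vertices has $\chi_c\le2+2/(n-1)$ [8], so $\mathcal A\ne\emptyset$ for large $n$. For $s\in(\delta-\gamma,\delta)$, put $\ell=h(s)\in(s,\delta]$ and $T=1+\ell-s>1$. The ratio $\ell/T$ is continuous in $s$, is less than $\delta$, and tends to $\delta$ as $s\to\delta$. For every large $n$ we can thus choose $s$ so that $n\ell/T$ is an integer.

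Let oscillator $j\in\mathbb Z_n$ fire at the times $j\ell+T\mathbb Z$. Between two of its firings it hears $j+1$ after time $\ell$, which is an idle update because $1-\ell>\delta$. It then hears $j-1$ after time $1-s$, and fires $h(s)=\ell$ later. So these firing times define a solution.

Start at an instant when no oscillator fires, and perturb each deadline $\tau_j$ by $\xi_j$ with $|\xi_j|<\zeta$. A non-idle update replaces $\xi_j$ by $\mu\xi_j+(1-\mu)\xi_{j-1}$. For small $\zeta$, induction shows that all perturbations stay below $\zeta$, and that each oscillator sees the same sequence of events on the same linear pieces of $h$. Hence $U\ge\delta-s-2\zeta>0$ at arbitrarily late times.

(b) On a single edge, a violation $U\in(0,\gamma]$ is multiplied by $\mu$ in each cycle. This excludes local attractivity if $\mu=1$, and stability if $\mu>1$.

(c) Choose $n\ge3$ such that $n\delta$ is an integer and $|\mu|(n-1)>1$. On the ring, write $\theta_k-\theta_{k-1}=\delta+z_k$ with $\sum_kz_k=0$. The configurations with $z=0$ belong to $\mathcal F$. While $z$ is small, the only non-idle updates are the updates $(k-1,k)$ with $z_k<0$. Such an update replaces $z_k$ by $|\mu z_k|$ and changes $z_{k+1}$ so as to preserve the sum.

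Start with $z_1=\dots=z_{n-1}=\zeta>0$. Exactly one entry is then negative at each time, and $U$ is the sum of the others. The successively created positive entries satisfy
$$y_m=|\mu|\,(y_{m-1}+\dots+y_{m-n+1}),$$
so they grow geometrically. Hence $U$ eventually exceeds a threshold that does not depend on $\zeta$. ∎

### C. Fast convergence for smaller spacings

If one accepts a spacing of order $1/\Delta$ and does not ask for Lyapunov stability, a much simpler response works for all network sizes. Let
$$Q(z)=-\frac1\delta\max\{0,\ z-(1-\delta)\}.\tag{4}$$
Equivalently, $h(s)=\delta+\lambda(\delta-s)$ on $[0,\delta]$, where now $\lambda=(1-\delta)/\delta$.

**Theorem 2.** *Let $\mathcal G$ have $n$ vertices and maximum degree $\Delta$, and suppose that*
$$\kappa:=\frac{8\Delta\delta}{1-\delta}<1 .$$
*Under (4), the initial conditions from which a solution is outside $\mathcal A$ at time $t\ge1$ have measure at most $\frac n2\kappa^t$. In particular, from almost every initial condition $\mathcal A$ is reached in finite time.*

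*Proof.* Call a non-idle update a *kick*. The kick $(i,j)$ acts on positions as a map defined on $\{\theta\in\mathbb T^n:\theta_j-\theta_i\in[0,\delta)\}$. This map is injective and multiplies measure by $\lambda$. Hence the composition of any given sequence of $k$ kicks is defined on a set of measure at most $\lambda^{-k}$.

Suppose that a solution is outside $\mathcal A$ at time $t$. Then some kick $e$ occurs at a time $t'\ge t$. Moreover, every kick $(i,j)$ at a time $t''>1$ is preceded by a kick of $i$ or $j$ at a time at least $t''-1$. Otherwise both oscillators would have run freely for a full cycle, and the same conflict would have caused a kick at time $t''-1$. So $e$ ends a chain of at least $t$ kicks in which consecutive kicks share a vertex.

Scan the kicks backward from $e$, keeping $e$ and every kick that shares a vertex with one already kept. At least $t$ kicks are kept. A discarded kick shares no vertex with any later kept kick, so the composition of the kept kicks alone is defined at the initial position.

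Give $e$ depth zero. Give every other kept kick a depth one greater than the largest depth of the later kept kicks that share a vertex with it. Let $S_l$ be the set of kept kicks of depth $l$. Then:

- $S_0$ consists of one ordered edge;
- each $S_l$ consists of vertex-disjoint ordered edges;
- every member of $S_{l+1}$ shares a vertex with a member of $S_l$.

Call such a finite sequence of nonempty layers a *stack*, and call $\sum_l\#S_l$ its size. Vertex-disjoint kicks commute, and kept kicks that share a vertex occur in order of decreasing depth. So the stack determines the composition. A given stack of size $k$ therefore arises from a set of initial conditions of measure at most $\lambda^{-k}$.

It remains to count stacks. Put $y=1/(2\Delta)$, and give a sequence of layers of total size $k$ the weight $(y/4)^k$. We claim that the sequences of layers with the last two properties above that begin with a given layer $S$ have total weight at most $y^{\#S}$.

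A next layer $S'$, possibly empty, can be specified by letting each of the $2\#S$ vertices of $S$ select at most one of its at most $2\Delta$ incident ordered edges. Thus
$$\sum_{S'}y^{\#S'}\le(1+2\Delta y)^{2\#S}=4^{\#S}.$$
Since $(y/4)^{\#S}\,4^{\#S}=y^{\#S}$, the claim follows by induction on the maximal number of layers.

There are at most $n\Delta$ choices of $S_0$, so all stacks together have weight at most $n\Delta y=n/2$. Finally, $\lambda^{-1}=\kappa y/4$. Summing $\lambda^{-k}$ over the stacks of size $k\ge t$ therefore gives at most $\frac n2\kappa^t$. ∎

## IV. Examples

**Bipartite and planar graphs.** A connected bipartite graph has $\chi_c=2$. With $\delta=1/2$, Theorem 1 drives its two sides to exact antiphase from almost every initial condition, whatever the degrees. By the four color theorem, $\delta=1/4$ is feasible on every planar graph. One response therefore gives quarter-cycle spacing on all planar networks with at most $N$ nodes.

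**Odd rings.** Let $n=2k+1$ and $\delta=k/n$. In $\mathcal A$, the $n$ consecutive phase differences lie in $[k/n,(k+1)/n]$ and have an integer sum. They are thus all equal to $k/n$ or all equal to $(k+1)/n$. Since $k$ and $n$ are coprime, both configurations are splay states, and Theorem 1 stabilizes their union almost globally. For $n=5$, each node obtains $2/5$ of the cycle, whereas a proper vertex coloring with equal slots gives $1/3$.

**A large sparse network.** Let $\Delta=4$ and $\delta=1/65$, so that $\kappa=1/2$ in Theorem 2. Under (4), a network of $10^6$ oscillators with independent uniform initial phases lies in $\mathcal A$ at time $40$ with probability greater than $1-10^{-6}$.

## V. Conclusion

For identical, deterministic, memoryless PCOs on an undirected graph of bounded size, a spacing $\delta$ between neighbors can be almost globally stabilized if and only if $\delta\le1/\chi_c$. The response function needs no information on the graph beyond the size bound. The proof combines a token-passing reachability argument with a volume estimate, which shows that a steep response realizes the required sequences of jumps. For $\delta<1/(8\Delta+1)$, a two-piece response converges from random initial phases in logarithmic time. It remains open whether moderate slopes suffice at the optimal spacing, and what can be achieved in the presence of delays.
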